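\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{b_{\mathrm{tot}}}
\newcommand{\rt}{r_{\mathrm{tot}}}
\newcommand{\BIR}{B^{\mathrm{IR}}}
\newcommand{\Bold}{B^{\mathrm{old}}}

\begin{document}

\title{Worst-Case Backlog of Leaky-Bucket Regulators with $k$ FIFO Queues behind a Credit Based Shaper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much buffer is needed to reshape leaky-bucket flows of the highest Credit Based Shaper (CBS) class, in the Time-Sensitive Networking model of Mohammadpour, Stai, Mohiuddin and Le Boudec. Our lower bounds assume that the flows originate at the upstream node, that packets may be arbitrarily short, and that best-effort packets may have the maximum length. In this setting we determine the worst-case backlog of the interleaved regulator to within one packet. If at least two flows share the regulator, the bound of Mohammadpour et al.\ can be improved by a factor of up to four, and no more.

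We then consider all online regulators made of $k$ FIFO queues. The saving from a second queue is bounded independently of the number of flows. A third queue removes the additive term for the sum of the bursts, without releasing any packet later than the interleaved regulator. For $N$ identical flows, $3\le k\le N/2$ and a load bounded away from the idle slope, the optimal backlog exceeds a floor common to all regulators by a term of order $1/k$, up to $N+4$ packets.
\end{abstract}

\section{Introduction}\label{sec:intro}

Time-Sensitive Networking (TSN) promises that no packet is lost to congestion, so every queue must be sized for its worst case. Asynchronous Traffic Shaping \cite{qcr} adds queues to a switch: the interleaved regulators, which restore the traffic contract of each flow while keeping many flows in one FIFO queue \cite{specht}. Such a regulator adds nothing to the worst-case delay of the FIFO system that precedes it \cite{leboudec}. It does need memory, because one packet that waits for tokens holds back the packets of all other flows.

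In \cite{msml}, delay and backlog bounds are derived for networks that combine interleaved regulators with the Credit Based Shaper (CBS) and with high-priority control-data traffic (CDT). The case study of that paper attains the delay bounds, but it fills the regulator to only $43\%$ of the backlog bound. This bound combines an arrival curve at the input of the regulator with a pure-delay service curve, and the same method is extended to other shaper combinations in \cite{zhao}. The backlog bound in \cite{jiang} is for a stand-alone regulator whose total input rate is at most the smallest shaping rate. Service curves of the regulator that hold in every context are necessarily weak \cite{thomas}. We know of no matching lower bound on the backlog. Our first goal is to find the worst case. Our second goal is to learn how much of it is caused by the use of a single queue.

The lower bounds rest on one observation. If a packet that found its source bucket full is delayed upstream, the regulator keeps a record of this delay for as long as the source wastes no token. An adversary can therefore make the CBS slow once, and later fill the regulator while the CBS is fast. Several other ingredients come from earlier work. The slow phase adapts the scenario of \cite[App.~B]{msml}. Head-of-line blocking is used to pass a delay from one flow to another in \cite{thomas}. Our delay lemma refines the shaping-for-free argument of \cite{leboudec}, and the limit that CBS puts on its own output is known \cite{azua}. Calendar queues are a classical way to implement regulators \cite{rcsp,carousel}; the new point is a rule that gives exact conformance, with no added delay, from as few as three queues.

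The results concern leaky-bucket flows of class A, with constant propagation and processing times. All lower bounds and tightness statements use Assumption~(L) of Section~\ref{subsec:notation}. Its main requirements are that the flows originate at the upstream node, that there is no minimum packet length, and that best-effort packets may have the maximum length. We contribute the following.

i) We find the worst-case backlog of the interleaved regulator to within one packet, and exactly when the idle slope is not the limiting factor (Theorem~\ref{thm:one}).

ii) With two or more flows in the regulator, the bound of \cite{msml} is at most four times the worst case, and four is sharp. With one flow the ratio is unbounded (Corollary~\ref{cor:four}).

iii) No online regulator with two FIFO queues, such as an interleaved regulator with a bypass, saves more than an amount independent of the number of flows (Theorem~\ref{thm:two}).

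iv) Three queues suffice to remove the additive burst term from the backlog, and the end-to-end latency bound of \cite{msml} stays valid (Theorem~\ref{thm:three}).

v) We prove a lower bound for every number $k$ of queues (Theorem~\ref{thm:any}). For identical flows with bursts of many packets, and a load bounded away from the idle slope, it shows that the $1/k$ term of our construction has the optimal order (Corollary~\ref{cor:order}).

The model is set out in Section~\ref{sec:model}. Section~\ref{sec:ir} treats the interleaved regulator, and Section~\ref{sec:several} treats regulators with several queues. In Section~\ref{sec:case} we find the exact worst case for the example of \cite{msml} and evaluate the bounds for bursty flows. Open questions are in Section~\ref{sec:conclusion}.

\section{System Model}\label{sec:model}

We use the model of \cite{msml} for one link, from node $i$ to node $j$, and omit the link indices. Propagation and processing times are constant, and we take them to be zero.

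\subsection{Architecture of the Output Port}

The port of node $i$ has line rate $c$. It serves CDT, class A, class B and best effort (BE) in this order of priority, without preemption. CDT has the arrival curve $r_Ht+b_H$ with $r_H<c$, where $r_H$ and $b_H$ are both positive or both zero. Let $\bar L^A$ be the largest packet length in class B and BE, and $\bar L$ the largest in classes A, B and BE.

Class A has a FIFO queue and a CBS with idle slope $I\in(0,c)$. Its head packet starts when the link is free, no CDT is waiting, and the credit is nonnegative. The credit has slope $I-c$ while class A transmits and is frozen while CDT transmits. At other times it has slope $I$ if it is negative or a class A packet is waiting, and is constant otherwise. It starts at zero, and a positive credit is reset to zero when no class A packet is waiting or in transmission.

Class A packets are numbered in FIFO order. Packet $n$ has length $l_n$, enters the queue at $A_n$, starts transmission at $Q_n$, and reaches node $j$ at $D_n=Q_n+l_n/c$. Put
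\begin{equation}
R=\frac{I(c-r_H)}{c},\qquad T=\frac{\bar L^A+b_H+r_H\bar L/c}{c-r_H}.
\end{equation}
We use two published facts. The credit never exceeds $I\bar L^A/c$ \cite{azua}, \cite[App.~A]{msml}. Also, by \cite[Thm.~III.1 and Lemma~B.2]{msml}, for every $n$ there is an $m\le n$ with
\begin{equation}\label{eq:service}
Q_n\le A_m+T+(l_m+\dots+l_{n-1})/R .
\end{equation}

\subsection{Flow Regulation}

Let $F$ be the set of class A flows on the link. Flow $f$ has rate $r_f>0$, burst $b_f$ and maximum packet length $L_f\le b_f$. For packets $m\le n$ of $f$, let $\ell(m,n)$ be the total length of the packets of $f$ from $m$ to $n$ inclusive. For a sequence of times $G$ and a packet $n$ of $f$, define
\begin{equation}
\Pi_n(G)=\max_{m<n,\ m\text{ in }f}\Big\{G_m+\frac{\ell(m,n)-b_f}{r_f}\Big\},
\end{equation}
where an empty maximum is $-\infty$. The sequence \emph{conforms} if $G_n\ge\Pi_n(G)$ for all $n$. This is the leaky-bucket constraint \cite[Thm.~1]{leboudec}. The arrivals $A$ conform. A length rate quotient (LRQ) flow with a fixed packet length is the case $b_f=L_f$.

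The flows of a nonempty subset $F_s\subseteq F$ share a regulator in node $j$. The \emph{interleaved regulator} releases packet $n$ at
\begin{equation}\label{eq:ir}
E_n=\max\{D_n,\ E_{n^-},\ \Pi_n(E)\},
\end{equation}
where $n^-$ is the previous packet of $F_s$, if any. For a packet $n$ of $f$ we also use
\begin{equation}\label{eq:u}
u_n=\max_{m\le n,\ m\text{ in }f}\Big\{E_m+\frac{\ell(m,n)-b_f}{r_f}\Big\},
\end{equation}
which corresponds to the per-flow bucket-empty time kept by the algorithm of \cite{qcr}. It increases along each flow. Since $0<l_n\le b_f$,
\begin{equation}\label{eq:uprop}
\max\{\Pi_n(E),\ E_n-b_f/r_f\}\le u_n\le E_n .
\end{equation}

A \emph{$k$-queue regulator} appends each packet of $F_s$, on arrival, to one of $k$ FIFO queues. Packets leave only from the heads of the queues and are never moved or dropped. The release times $G_n$ must conform and must keep the order within each flow. The regulator is online: its decisions are deterministic functions of the parameters and of the packets received so far. A packet that finds its queue empty may leave at once, so a bypass counts as a queue.

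\subsection{Other Notation and Assumptions}\label{subsec:notation}

The backlog at time $t$ is the total length of the packets with $D_n\le t<G_n$. As in \cite{msml}, it is counted separately from the backlog of the CBS queues. Let $\BIR$ be its supremum for the interleaved regulator, over all times and all admissible traffic. Let $B_k$ be the infimum of the same quantity over all $k$-queue regulators. With one queue, induction on \eqref{eq:ir} gives $G_n\ge E_n$; hence $B_1=\BIR$.

The sums of rates and bursts are $\rt,\bt$ over $F$ and $r_s,b_s$ over $F_s$, and $b_w=\bt-b_s$. We always assume $\rt\le R$. The extreme bursts in $F_s$ are $b_{\min}$ and $b_{\max}$. The bounds involve two durations:
\begin{align}
\theta&=\max_{f\in F_s}\Big\{T+\frac{\bt-b_f}{R}+\frac{L_f}{c}\Big\},\label{eq:theta}\\
\lambda&=\frac{b_H}{c-r_H}+\frac{\bt-b_{\max}}{R}.
\end{align}
Because $R\big(T-\frac{b_H}{c-r_H}+\frac{\bar L}{c}\big)\le 2I\bar L/c$, they satisfy
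\begin{equation}\label{eq:gap}
0\le R(\theta-\lambda)\le b_{\max}-b_{\min}+2\bar L .
\end{equation}

\emph{Assumption (L)}, needed only for lower bounds, consists of the following.

$\bullet$ The flows of $F$ originate at node $i$, so that every conforming arrival pattern can occur, with any order among simultaneous packets. Moreover, $|F|\ge2$ and $\rt<I$.

$\bullet$ Class A and CDT packets may have any positive length up to their maximum.

$\bullet$ BE packets of length $\bar L$ can occur, so that $\bar L^A=\bar L$. The tightness proof in \cite{msml} assumes this too.

\section{Backlog of the Interleaved Regulator}\label{sec:ir}

We first bound $\BIR$ from both sides, and then compare it with the bound of \cite{msml}.

\subsection{Upper and Lower Bounds}

\begin{theorem}\label{thm:one}
Let $X=b_s+r_s\theta-\min_{f\in F_s}(b_f-L_f)$. Then
\begin{equation}
\BIR\le\min\{X,\ I\theta+\bar L\}.
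\end{equation}
Under Assumption (L),
\begin{equation}
\BIR\ge\min\{X,\ I\theta\},
\end{equation}
and in particular $\BIR=X$ whenever $X\le I\theta$.
\end{theorem}
Appendix~\ref{app:one} contains the proof.

\begin{remark}
One burst is missing from $X$, up to a packet, because the flow that blocks the queue must be short of tokens. The bursts of all other flows can pile up behind it.
\end{remark}

\subsection{Comparison with the Existing Bound}

Let $d=T+\bt/R$. With no minimum packet length, the bound of \cite[Sec.~IV-A]{msml} reads
\begin{equation*}
\Bold=\min\Big\{cd+\max_{f\in F_s}L_f,\ b_s+r_s\Big(d+T+\frac{b_w}{R}\Big)\Big\}.
\end{equation*}
It charges the upstream delay twice, once in the arrival curve and once in the service curve.

\begin{corollary}\label{cor:four}
Assume (L). If $|F_s|\ge2$, then $\Bold\le4\BIR$, and no smaller constant is valid for all parameters. If $|F_s|=1$, the ratio $\Bold/\BIR$ can be arbitrarily large.
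\end{corollary}
\begin{proof}
If $|F_s|\ge2$, then $b_{\min}\le b_s/2$. Thus $X\ge b_s/2+r_s\theta$ and $\theta\ge T+(b_w+b_s/2)/R$. The latter gives $d+T+b_w/R\le2\theta$ and $b_s\le2R\theta$. Hence
\[
\Bold\le b_s+2r_s\theta\le\min\{2X,4I\theta\}\le4\BIR .
\]
For sharpness, take no CDT, $c=2I$, and $F=F_s$ made of two flows of burst $b$. As $\bar L\to0$ and $r_s\uparrow I$, we get $\Bold\to4b$ and $I\theta+\bar L\to b$. Finally, if $F_s=\{f\}$, then $X=L_f+r_f\theta$ does not depend on $b_f$, whereas $\Bold\ge b_f$.
\end{proof}

\section{Backlog of Regulators with Several Queues}\label{sec:several}

The term $r_s\theta$ in $X$ pays for the upstream delay, and the term $b_s$ pays for head-of-line blocking. The second term dominates at low load. This section determines how many queues it takes to remove it.

\subsection{Lower Bound for Two Queues}

A natural remedy is to let conforming packets bypass the blocked queue. In the worst case this hardly helps, nor does any other use of a second queue.

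\begin{theorem}\label{thm:two}
Under Assumption (L),
\begin{equation}
B_2\ge\min\{b_s+r_s\lambda,\ I\lambda\}-2b_{\max}.
\end{equation}
Consequently $B_1-B_2\le 3(b_{\max}+\bar L)\,c/(c-r_H)$, whatever the number of flows.
\end{theorem}
Appendix~\ref{app:two} contains the proof.

\begin{remark}
The adversary brings the flows into the blocked queue one at a time, and keeps them there with a trickle of packets while their buckets refill. To take one of them out, the regulator has to block its other queue as well.
\end{remark}

\subsection{Upper Bound for Three or More Queues}

For $k\ge3$ let
\begin{equation}
\omega=\min\Big\{\theta,\ \max_{f\in F_s}\frac{b_f}{r_f}\Big\},\qquad \Delta=\frac{\omega}{k-2}.
\end{equation}
When packet $n$ arrives, the regulator computes $E_n$ and $u_n$ as if it were an interleaved regulator, and sets
\begin{equation}\label{eq:rule}
J_n=\lceil u_n/\Delta\rceil,\qquad G_n=\max\big\{D_n,\min\{E_n,J_n\Delta\}\big\}.
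\end{equation}
If $G_n=D_n$, the packet passes through queue $k-1$. Otherwise it waits until $G_n$ in queue $J_n\bmod(k-1)$. Packets with equal release times leave in order of arrival.

\begin{theorem}\label{thm:three}
For every $k\ge3$, rule \eqref{eq:rule} defines a $k$-queue regulator with $G_n\le E_n$ for all $n$. Its backlog, and hence $B_k$, is at most
\begin{equation}
r_s\theta+\frac{r_s\omega}{k-2}+\sum_{f\in F_s}L_f .
\end{equation}
In particular, $B_3\le2r_s\theta+\sum_{f\in F_s}L_f$.
\end{theorem}
Appendix~\ref{app:three} contains the proof.

\begin{remark}
The output conforms and no packet leaves later than from the interleaved regulator. Therefore the end-to-end latency bound and the CBS backlog bound of \cite{msml} remain valid, and the backlog never exceeds that of the interleaved regulator. The bursts still enter the bound through $\theta$, but with a factor $r_s/R$. For many identical flows with long bursts, $F_s=F$ and no CDT, $B_1$ and $B_2$ are close to $b_s$ under (L), while $B_3$ is at most about $2(r_s/I)\,b_s$.
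\end{remark}

\subsection{Lower Bound for Any Number of Queues}

Let $\nu=r_s^2/\sum_{f\in F_s}r_f^2$, which equals $|F_s|$ when the rates are equal, and let
\begin{equation}
\gamma=\min\Big\{\Big(1-\frac{r_s}{I}\Big)\lambda,\ \min_{f\in F_s}\frac{b_f}{r_f}\Big\}.
\end{equation}

\begin{theorem}\label{thm:any}
Under Assumption (L), for every $k\ge1$,
\begin{equation}
B_k\ge r_s\lambda+\frac{r_s\gamma}{2}\max\Big\{0,\ \frac1k-\frac1\nu\Big\}.
\end{equation}
\end{theorem}
Appendix~\ref{app:any} contains the proof. Thus no regulator goes below $r_s\lambda$, and for identical flows the excess over this floor is as follows.

\begin{corollary}\label{cor:order}
Assume (L), and let $F_s$ consist of $N$ flows with equal rates and equal bursts. Put $\mu=\min\{b_s,r_s\lambda\}$. For $3\le k\le N/2$,
\begin{equation*}
\Big(1-\frac{r_s}{I}\Big)\frac{\mu}{4k}\le B_k-r_s\lambda\le\frac{\mu}{k-2}+(N+4)\bar L .
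\end{equation*}
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:any}, $r_s\gamma\ge(1-r_s/I)\mu$ and $1/k-1/N\ge1/(2k)$. In Theorem~\ref{thm:three}, \eqref{eq:gap} gives $r_s\theta\le r_s\lambda+2\bar L$, and so $r_s\omega\le\mu+2\bar L$.
\end{proof}

\section{Case Study}\label{sec:case}

\subsection{Exact Worst Case for the Example of \cite{msml}}

The first link in \cite[Sec.~V]{msml} has $c=100$~Mbps, $I=50$~Mbps, CDT parameters $(20\text{ Mbps},4\text{ Kb})$ and BE packets of $2$~Kb. Two LRQ flows of $20$~Mbps share the regulator: $f_1$ with packets of $1$~Kb and $f_2$ with packets of $2$~Kb. That paper computes a bound of $11.4$~Kb and observes a backlog of $5$~Kb. With CDT packets arbitrarily short, as they are there, the worst case is exactly $7$~Kb.

Here $R=40$~Mbps, $T=80~\mu$s and $\theta=140~\mu$s, so Theorem~\ref{thm:one} gives $\BIR\le8.6$~Kb. By \eqref{eq:head} in its proof, all packets stored at one instant entered the CBS queue within less than $140~\mu$s. With fixed lengths this allows three packets of $f_1$ and two of $f_2$, that is, $7$~Kb.

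To attain this value, apply Lemma~\ref{lem:slow}(b) to a packet of $f_2$ followed by a packet of $f_1$, so that the latter takes at least $135~\mu$s to reach the regulator. Let $f_1$ continue with period $50~\mu$s. Each of its packets then leaves the regulator at least $135~\mu$s after entering the CBS queue.

Take as time $0$ a much later arrival of $f_1$, when the port is empty, the credit is zero and all buckets are full. Times below are in $\mu$s. Flow $f_1$ sends at $0$, $50$ and $100$, and $f_2$ sends right behind it at $0$ and $100$. A BE packet arrives at $58$, and $1.4$~Kb of CDT arrives at $70$. Table~\ref{tab:schedule} gives the resulting transmissions. At time $134$ all five class A packets have reached the regulator and none has left.

\begin{table}[t]
\caption{Transmissions that fill the regulator to $7$ Kb.}
\label{tab:schedule}
\centering
\begin{tabular}{lrrr}
\hline
Traffic & Start ($\mu$s) & End ($\mu$s) & Credit at end (Kb)\\
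\hline
$f_1$ & 0 & 10 & $-0.5$\\
$f_2$ & 20 & 40 & $-1.0$\\
BE & 58 & 78 & $0.9$\\
CDT & 78 & 92 & $0.9$\\
$f_1$ & 92 & 102 & $0.4$\\
$f_1$ & 102 & 112 & $-0.1$\\
$f_2$ & 114 & 134 & $-1.0$\\
\hline
\end{tabular}
\end{table}

\subsection{Bursty Flows}

Take $c=10$~Gbps, $I=5$~Gbps, no CDT and $\bar L=L_f=12$~Kb. Let $F=F_s$ consist of $40$ flows with $r_f=25$~Mbps and $b_f=240$~Kb, and assume (L). Then $\theta=1874.4~\mu$s, $\lambda=1872~\mu$s and $\Bold\approx11\,522$~Kb. Table~\ref{tab:bounds} lists our bounds. A second queue saves less than $6\%$ of the buffer, whereas three queues save more than half of it.

\begin{table}[t]
\caption{Bounds on $B_k$, in Kb, for $40$ bursty flows.}
\label{tab:bounds}
\centering
\begin{tabular}{lrrrrr}
\hline
$k$ & 1 & 2 & 3 & 4 & 8\\
\hline
Lower bound & 9372 & 8880 & 2102 & 2040 & 1946\\
Upper bound & 9384 & 9384 & 4229 & 3292 & 2667\\
\hline
\end{tabular}
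\end{table}

\section{Conclusion}\label{sec:conclusion}

For class A leaky-bucket flows under Assumption (L), we have determined the worst-case backlog of the interleaved regulator to within one packet. Its additive burst term survives any use of two FIFO queues, up to a few bursts, and is removed by three at no cost in the latency bound. The constant in the $1/k$ term remains open. So do the exact worst cases with a minimum packet length, with LRQ flows of variable packet length, and at ports whose arrivals are constrained by earlier hops.

\appendices

\section{Proof of Theorem \ref{thm:one}}\label{app:one}

In all proofs, the \emph{bucket} of flow $f$ is the token bucket that describes its arrivals at node $i$. It has capacity $b_f$, starts full and fills at rate $r_f$. Packet $n$ removes $l_n$ tokens at time $A_n$. Let $z_n\ge0$ be the number of tokens missing just before packet $n$, and $y_n\ge0$ the number left just after it. For packets $m\le n$ of $f$, counting tokens gives
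\begin{equation}\label{eq:balance}
\frac{\ell(m,n)-b_f}{r_f}\le A_n-A_m-\frac{z_m+y_n}{r_f},
\end{equation}
with equality if the bucket does not overflow between $A_m$ and $A_n$. The three lemmas used below are proved at the end of this appendix.

\begin{proof}[Proof of the upper bound]
Let $n$ be the oldest packet stored at time $t$, and $g$ its flow. Then $D_n\le t$ and $E_{n^-}\le t<E_n$, so $E_n=\Pi_n(E)\le u_n$. Lemma~\ref{lem:delay} gives
\begin{equation}\label{eq:head}
t-A_n<\theta-y_n/r_g .
\end{equation}
Every stored packet entered the CBS queue in $[A_n,t]$. Flow $g$ contributes at most $l_n+y_n+r_g(t-A_n)\le L_g+r_g\theta$. Any other flow $f$ contributes at most $b_f+r_f\theta$. The sum is at most $X$.

Let $p$ be the newest stored packet. Then $Q_p-Q_n\le\theta-l_p/c$. Over $[Q_n,Q_p]$, the change in credit is at most $I(Q_p-Q_n)$ minus the class A data transmitted. The credit is at most $I\bar L/c$ at $Q_n$ and nonnegative at $Q_p$. Adding packet $p$, the backlog is at most
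\[
I\bar L/c+I(\theta-l_p/c)+l_p\le I\theta+\bar L .\qedhere
\]
\end{proof}

All lower bounds use the following conventions. Fix a small $\eps>0$ with $I\eps\le\min_{f\in F}L_f$. Class A packets arrive only at multiples of $\eps$, called \emph{ticks}. An amount of data is sent in packets of length at most $I\eps$, unless a length is specified. Traffic that is not mentioned is absent. Constants in $O(\eps)$ depend only on the parameters of the model, and each proof ends by letting $\eps\to0$. The port is \emph{at rest} when it holds no packet and the credit is zero.

Flow $f$ has \emph{lag} $\phi$ if one of its packets $p$ had $z_p=0$ and $G_p\ge A_p+\phi$, and its bucket has not overflowed since. By conformance and equality in \eqref{eq:balance}, every later packet $n$ of $f$ then satisfies
\begin{equation}\label{eq:lag}
G_n\ge A_n+\phi-y_n/r_f .
\end{equation}
A bucket that holds at most $b_f-r_f\eps$ tokens after every tick does not overflow.

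\begin{proof}[Proof of the lower bound]
Let $g$ attain the maximum in \eqref{eq:theta}, and let $h\in F_s$ minimize $b_h-L_h$.

\emph{Step 1: give $g$ a lag.} At some tick, each flow $f\in F\setminus\{g\}$ sends $b_f$. Behind these data, $g$ sends one packet of length $L_g$. By Lemma~\ref{lem:slow}(b), this packet can be made to take at least $\theta'=\theta-O(\eps)$ to reach node $j$. Flow $g$ then sends $r_g\eps$ at every tick, so it has lag $\theta'$.

\emph{Step 2: pass the lag to $h$.} If $h\ne g$, wait until the bucket of $h$ is full. At the next tick $g$ empties its bucket, and $h$ sends a packet of length $L_h$ right behind. By \eqref{eq:lag} and FIFO order, this packet leaves the regulator at least $\theta'$ later. Thus $h$ has lag $\theta'$, and $g$ falls silent.

\emph{Step 3: fill the regulator.} At each tick, let $h$ send whatever its bucket holds in excess of $L_h-r_h\eps$. This keeps its lag. By Lemma~\ref{lem:fast}(a), there is eventually a tick $a$ just before which the port is at rest, $h$ has exactly $L_h$ tokens, and all other buckets are full.

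At $a$, flow $h$ sends one packet of length $L_h$. By \eqref{eq:lag} it cannot leave before $a+\theta'$. Behind it, the other flows of $F_s$ send their bursts. At each later tick every $f\in F_s$ sends $r_f\eps$.

Let $\tau=\theta'-\eps$. For small $\eps$ we have $L_h/c\le\theta-T<\tau$. So at time $a+\tau$ the packet of length $L_h$ is in the regulator, together with everything delivered after it. By Lemma~\ref{lem:fast}(b) with $v=L_h$, the backlog is at least
\[
L_h+\min\{I\tau-L_h,\ b_s-b_h+r_s\tau\}-O(\eps),
\]
which is $\min\{I\theta,X\}-O(\eps)$.
\end{proof}

\begin{lemma}\label{lem:delay}
Every packet $n$ of a flow $f\in F_s$ satisfies $E_n\le\max\{D_n,A_n+\theta\}$ and $u_n\le A_n+\theta-y_n/r_f$.
\end{lemma}
\begin{proof}
Take $m$ as in \eqref{eq:service}. Among packets $m,\dots,n-1$, those of $f$ total at most $z_n+r_f(A_n-A_m)$. Those of another flow $f'$ total at most $b_{f'}+r_{f'}(A_n-A_m)$. Since $r_f\le\rt\le R$,
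\begin{equation}\label{eq:D}
D_n\le A_n+T+\frac{\bt-b_f+z_n}{R}+\frac{l_n}{c}\le A_n+\theta+\frac{z_n}{r_f}.
\end{equation}
Assume the first claim for all packets of $F_s$ before $n$. For any earlier packet $m$ of $f$, this and \eqref{eq:D} give $E_m\le A_m+\theta+z_m/r_f$. Then \eqref{eq:balance} gives
\begin{equation}\label{eq:term}
E_m+\frac{\ell(m,n)-b_f}{r_f}\le A_n+\theta-\frac{y_n}{r_f}.
\end{equation}
Thus $\Pi_n(E)\le A_n+\theta$. As $A$ and $D$ are nondecreasing, also $E_{n^-}\le\max\{D_n,A_n+\theta\}$. The first claim for $n$ follows from \eqref{eq:ir}. Hence \eqref{eq:term} holds for $m=n$ as well, which proves the second claim.
\end{proof}

\begin{lemma}\label{lem:fast}
Assume (L).

(a) If other traffic stops and at most $\rt\eps$ of class A data arrives per tick, the port is eventually at rest just before every tick.

(b) From rest, with class A traffic only, the port completes each packet no later than a FIFO server of constant rate $I$. Suppose that an amount $x\ge0$ arrives at tick $a$, behind unfinished work $v$ of that server, and that $r_s\eps$ arrives at every later tick. For $\tau\ge0$, at least $\min\{I\tau-v,\ x+r_s\tau\}-O(\eps)$ of these data reach node $j$ by $a+\tau$.
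\end{lemma}
\begin{proof}
(a) Once the other traffic has left, and until the port is at rest, the untransmitted class A data minus the credit decreases at rate $I$ between ticks. This quantity is bounded below and $\rt<I$, so the port comes to rest. From then on, it returns to rest within $\rt\eps/I<\eps$ of each tick.

(b) A packet of length $l$ that starts with zero credit brings the credit back to zero $l/I$ after its start. Hence $Q_n=\max\{A_n,Q_{n-1}+l_{n-1}/I\}$, as for the constant-rate server, and $D_n\le Q_n+l_n/I$. If that server is busy throughout $[a,a+\tau]$, it serves at least $I\tau-v$ of the data. Otherwise it empties at some time, after which it never holds more than $r_s\eps$. An incomplete packet costs at most $I\eps$.
\end{proof}

\begin{lemma}\label{lem:slow}
Let CDT and BE packets be as in (L). Let the port be at rest just before tick $a$, and let the CDT token bucket be full. At $a$, class A packets of arbitrary lengths and of total length $x>0$ arrive, followed by a packet $p$.

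(a) A finite amount of CDT can be chosen so that $Q_p\ge a+b_H/(c-r_H)+x/R-O(\eps)$.

(b) If there is no earlier traffic, finite amounts of CDT and BE traffic, starting at $a-\bar L/c$, can be chosen so that $Q_p\ge a+T+x/R-O(\eps)$.

Both statements hold whatever class A packets follow $p$.
\end{lemma}
\begin{proof}
In (a), put $\delta=0$. Let CDT send as much as its arrival curve allows from $a$ until $Q_p$, in packets of length $O(\eps)$.

In (b), put $\delta=\bar L/c$. A BE packet occupies the link during $[a-\delta,a]$, and CDT sends in the same way from $a-\delta+\eps$ until $Q_p$. The packet before $p$ starts with zero credit and ends with negative credit, which then rises only while the link is idle. At an idle instant when this credit lies in $[-I\eps,0)$, start a second BE packet of length $\bar L$.

In both cases the credit at $Q_p$ is at least $I(\delta-\eps)$. Let $W=Q_p-a$, and let $t_H$ be the time spent on CDT in $[a,Q_p]$. The credit is zero at $a$ and is not reset in this interval, so
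\[
I(W-t_H)-x\ge I(\delta-\eps).
\]
All of this CDT that arrives before $Q_p$ is transmitted within $[a,Q_p]$, so
\[
c\,t_H\ge b_H+r_H(W+\delta)-O(\eps).
\]
Eliminating $t_H$ gives
\[
W\ge\frac{b_H+(c+r_H)\delta}{c-r_H}+\frac xR-O(\eps).
\]
For $\delta=\bar L/c$ the first term equals $T$.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

\begin{proof}
Fix a $2$-queue regulator. Start from the state given by Lemma~\ref{lem:all} below, in which every flow of $F_s$ has a full bucket and lag $\lambda'=\lambda-O(\eps)$. From then on only flows of $F_s$ send.

\emph{A first run.} One flow $g$ empties its bucket. At each later tick it sends one packet of length $r_g\eps$, ahead of all other packets of that tick. Call it the \emph{reference packet}. By \eqref{eq:lag}, the reference packet of tick $t$ cannot leave before $t+\lambda'$. Call such a tick \emph{ready} if, just before it, the port is at rest and all flows of $F_s\setminus\{g\}$ have full buckets.

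The other flows are activated one at a time, at ready ticks. Before its activation, flow $f$ sends $r_f\eps$ at every tick. It thus keeps its lag and has a full bucket just before each tick. At its activation it sends $b_f$. At each later tick it sends one packet of length $r_f\eps/2$, so its bucket is eventually full again just before every tick. By Lemma~\ref{lem:fast}(a), another ready tick follows.

From its activation on, the last packet that a flow sends at each tick is \emph{marked}. A tick is \emph{split} if one of its marked packets is put in a different queue from its reference packet. Let $a$ be the first tick that is split, or that is ready and later than all activations.

At a tick $t<a$, every marked packet is queued behind the reference packet, so it cannot leave before $t+\lambda'$. Hence no marked packet of tick $a$ can leave before $a+\lambda'-\eps$. For a flow activated before $a$, this follows from the order within the flow. For a flow activated at $a$, it follows from \eqref{eq:lag}.

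\emph{A modified run.} Keep all packets up to and including those of tick $a$. Behind them, still at tick $a$, every flow of $F_s$ empties its bucket. At each later tick every $f\in F_s$ sends $r_f\eps$. The kept packets reach node $j$ at unchanged times, so the regulator puts them in the same queues. The above bounds on their release times therefore still hold.

If $a$ is split, each of the two queues receives a kept packet that cannot leave before $a+\lambda'-\eps$. If not, each flow has such a packet. In both cases no added packet leaves before $a+\lambda'-\eps$.

Just before $a$, all buckets of $F_s$ were full, except possibly those of $g$ and of the flow activated last. So the amount added at $a$ is $x\ge b_s-2b_{\max}-O(\eps)$. Since the last ready tick, the kept traffic consists of at most one burst and at most $r_s\eps$ per tick. So the added data find work $v\le b_{\max}+O(\eps)$. By Lemma~\ref{lem:fast}(b) with $\tau=\lambda'-2\eps$, the backlog at $a+\tau$ is at least
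\[
\min\{I\lambda-b_{\max},\ b_s-2b_{\max}+r_s\lambda\}-O(\eps).
\]
This proves the first claim. With Theorem~\ref{thm:one} it gives
\[
B_1-B_2\le I(\theta-\lambda)+\bar L+2b_{\max}.
\]
The second claim follows from \eqref{eq:gap} and $I/R=c/(c-r_H)\ge1$.
\end{proof}

\begin{lemma}\label{lem:all}
Assume (L). There is a finite traffic pattern after which, just before some tick, the port is at rest and every flow of $F_s$ has a full bucket and lag $\lambda'=\lambda-O(\eps)$. The pattern and $\lambda'$ do not depend on the regulator.
\end{lemma}
\begin{proof}
Treat the flows of $F_s$ one at a time. At each tick, a treated flow $f$ sends whatever its bucket holds in excess of $b_f-r_f\eps$. This is at most $r_f\eps$. Its bucket never overflows and is eventually full just before every tick.

To treat a new flow $f$, wait for a tick just before which the port is at rest and all buckets are full, including that of CDT. Such a tick exists by Lemma~\ref{lem:fast}(a). All flows of $F\setminus\{f\}$ then send their bursts, followed by one packet $p$ of $f$ of length $r_f\eps$. We have $z_p=0$, and Lemma~\ref{lem:slow}(a) gives $G_p\ge D_p\ge A_p+\lambda-O(\eps)$. Sending a burst causes no overflow, so the flows treated earlier keep their lags. After the last flow, wait once more for such a tick.
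\end{proof}

\section{Proof of Theorem \ref{thm:three}}\label{app:three}

\begin{proof}
\emph{Conformance and order.} All quantities in \eqref{eq:rule} are known at time $D_n$. Since $D_n\le E_n$, we have $G_n\le E_n$. By \eqref{eq:uprop} and the monotonicity of $\Pi_n$,
\[
G_n\ge\min\{E_n,J_n\Delta\}\ge u_n\ge\Pi_n(E)\ge\Pi_n(G),
\]
so $G$ conforms. Along a flow, $D_n$, $E_n$ and $J_n$ are nondecreasing, and hence so is $G_n$.

\emph{The queues are FIFO.} No packet waits in queue $k-1$. Let $m<n$ be two packets that wait. Then $G_n=\min\{E_n,J_n\Delta\}>D_n$, and likewise for $m$. We claim that $u_m\le J_n\Delta+\omega$. If $\omega=\theta$, Lemma~\ref{lem:delay} gives
\[
u_m\le A_m+\theta\le D_n+\theta<J_n\Delta+\omega .
\]
Otherwise $\omega\ge b_f/r_f$ for all $f\in F_s$, and \eqref{eq:uprop} gives
\[
u_m\le E_m\le E_n\le u_n+\omega\le J_n\Delta+\omega .
\]
As $\omega=(k-2)\Delta$, the claim implies $J_m\le J_n+k-2$. If the two packets share a queue, $J_m$ and $J_n$ are congruent modulo $k-1$. Therefore $J_m\le J_n$ and $G_m\le G_n$.

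\emph{Backlog.} Let $m$ be the oldest packet of flow $f$ stored at time $t$. By Lemma~\ref{lem:delay},
\[
t<G_m\le J_m\Delta<u_m+\Delta\le A_m+\theta+\Delta-y_m/r_f .
\]
The stored packets of $f$ thus total at most
\[
l_m+y_m+r_f(t-A_m)\le L_f+r_f(\theta+\Delta).
\]
Summing over $F_s$ gives the bound.
\end{proof}

\section{Proof of Theorem \ref{thm:any}}\label{app:any}

\begin{proof}
Fix a $k$-queue regulator. Number the flows of $F_s$ as $1,\dots,N$ and put
\[
\sigma_f=\gamma\,\frac{r_1+\dots+r_{f-1}}{r_s},\qquad
\kappa=\frac{r_s\gamma}{2}\Big(\frac1k-\frac1\nu\Big).
\]
Since $\sigma_f<\gamma\le b_f/r_f$, we have $r_f\sigma_f\le b_f-r_f\eps$ for small $\eps$.

\emph{A first run.} Start from the state given by Lemma~\ref{lem:all}, and call that tick $0$. At tick $0$, flow $f$ sends $b_f-r_f\sigma_f$. At every later tick, each flow $f$ sends one packet of length $r_f\eps$, in the order $1,\dots,N$. No bucket overflows. By \eqref{eq:lag}, packet $n$ of $f$ cannot leave before its \emph{stamp}
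\[
e_n=A_n+\lambda'-y_n/r_f .
\]
At a tick $t>0$ the stamp of flow $f$ is $t+\lambda'-\sigma_f$, so stamps decrease within a tick. For a packet $n$ of such a tick, let $\hat e_n\ge e_n$ be the stamp of the first packet of the same tick that is put in the same queue. By FIFO order, $G_n\ge\hat e_n$.

Fix a tick $t>0$. Let $P$ be the set of flows whose packets of this tick go to one given queue. For the packet $n$ of $f\in P$,
\[
\hat e_n-e_n=\sigma_f-\sigma_{\min P}\ge\frac{\gamma}{r_s}\sum_{f'\in P,\ f'<f}r_{f'} .
\]
The sum of $l_n(\hat e_n-e_n)$ over these packets is therefore at least
\[
\frac{\eps\gamma}{2r_s}\Big[\Big(\sum_{f\in P}r_f\Big)^2-\sum_{f\in P}r_f^2\Big].
\]
By the Cauchy--Schwarz inequality, the sum over all $k$ queues is at least $\eps\kappa$.

Let $\Phi(s)$ be the total length of the packets of positive ticks with $e_n\le s<\hat e_n$. Tick $t$ contributes at least $\eps\kappa$ to the integral of $\Phi$, within the interval $[t+\lambda'-\gamma,\ t+\lambda']$. So the lower long-run average of $\Phi$ is at least $\max\{\kappa,0\}$. Hence there are arbitrarily large times $t^*$ with
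\begin{equation}\label{eq:phi}
\Phi(t^*)\ge\max\{\kappa,0\}-r_s\eps .
\end{equation}

\emph{A modified run.} Let $a$ be the first tick at or after $t^*-\lambda'+\gamma$. Take $t^*$ large enough that every flow has a packet with stamp at most $t^*$ and, by Lemma~\ref{lem:fast}(a), that the port is at rest just before $a$. All packets with stamp at most $t^*$ belong to ticks before $a$.

Keep all packets up to and including those of tick $a$. Behind them, still at tick $a$, every flow of $F_s$ empties its bucket. This adds $x=\sum_fr_f\sigma_f\le r_s\gamma$. At each later tick every $f\in F_s$ sends $r_f\eps$. The kept packets go to the same queues as in the first run, so those counted in \eqref{eq:phi} cannot have left by $t^*$.

Let $\tau=t^*-a=\lambda-\gamma-O(\eps)$. By the definition of $\gamma$, we have $\lambda-\gamma\ge\lambda r_s/I>0$, and therefore
\[
(I-r_s)(\lambda-\gamma)\ge r_s(1-r_s/I)\lambda\ge r_s\gamma\ge x .
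\]
Thus $x+r_s\tau\le I\tau+O(\eps)$. By Lemma~\ref{lem:fast}(b) with $v=r_s\eps$, all but $O(\eps)$ of the data sent up to $t^*$ have reached node $j$ by $t^*$.

No bucket overflows in the modified run either. So stamps remain lower bounds on release times, and the stamp of packet $n$ of $f$ exceeds that of the previous packet of $f$ by exactly $l_n/r_f$. The last packet of $f$ sent by $t^*$ leaves the bucket empty, so its stamp is at least $t^*+\lambda'-\eps$. Hence the packets of $f$ sent by $t^*$ with stamp greater than $t^*$ total at least $r_f(\lambda'-\eps)$. None of them has left by $t^*$, and none is counted in $\Phi(t^*)$. The backlog at $t^*$ is therefore at least $r_s\lambda+\max\{\kappa,0\}-O(\eps)$.
\end{proof}

\end{document}
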